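# Short Proofs of Finite-Time Convergence in Stochastic Stackelberg Games with Learning Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Frankel, Kulkarni, Drusvyatskiy, Oh and Ratliff (2025) gave finite-time guarantees for a decision-maker whose competing agents are still learning their responses. We give a short, self-contained proof of their main theorem, on convergence to a performatively stable equilibrium. The decision-maker's update is a perturbed contraction, and the triangle inequality carries the agents from one epoch to the next. The proof recovers the published constants and epoch lengths, and it allows larger steps and less accurate agents. We also give a short proof of the companion bound for derivative-free convergence to a Stackelberg equilibrium. That statement needs corrections, which we justify by counterexamples. Its epoch complexity is unchanged.

## 1. Introduction

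A platform that changes a price must wait while its users adapt, both to the price and to one another. Frankel et al. (2025), cited below as [F], model this as a Stackelberg game played in epochs. The leader holds an action fixed, the followers take some learning steps, and the leader updates from the outcome.

Each side's error feeds into the other's. The analysis in [F] handles this by developing a tracking theory for drifting games and inserting it into an analysis of biased stochastic gradients. We show that a one-epoch estimate suffices.

**Contributions.** No result of [F] is used in our proofs. The tools are classical, and Appendix A credits them and compares the closest earlier arguments.

*The main theorem at full strength.* Theorem 4.2 contains [F, Theorem 4.4], formally stated there as Theorem I.5, with the same constants. The same proof covers varying step-sizes and decision-dependent environments. The agents need mean squared error only of order $\eta$, the decision-maker's step-size, where [F] asks for order $\eta^2$.

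*The derivative-free companion.* Theorem 4.5 proves the bound of [F, Theorem 4.9] without introducing a smoothed problem or its minimizer. The printed statement is false, so we prove a corrected one. The substantive correction is to the agents' tolerance (Remark 4.7).

## 2. Preliminaries

We write $\mathbb B$ for the Euclidean unit ball and $\operatorname{proj}_C$ for projection onto a closed convex set $C$. For a random vector $Y$, let $\|Y\|_{\rm rms}=(\mathbb E\|Y\|^2)^{1/2}$. As in [F], expected losses are assumed to exist and may be differentiated under the expectation.

### 2.1. The Stackelberg Model

The decision-maker chooses $u$ in a closed convex set $\mathcal U\subseteq\mathbb R^d$. This induces a game among the agents, with closed convex joint action set $\mathcal X\subseteq\mathbb R^m$ and vector of individual gradients $\omega_u$.

**Assumption 2.1.** Each induced game has a unique Nash equilibrium $x^*(u)$, and $x^*(\cdot)$ is $L_{\rm eq}$-Lipschitz.

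This holds for the $\mu$-strongly monotone games of [F], where $\omega_u$ is Lipschitz in $u$. Indeed, adding the equilibrium inequalities at $u$ and $w$ gives $\mu\|x^*(u)-x^*(w)\|\le\|(\omega_u-\omega_w)(x^*(w))\|$.

The decision-maker's loss is $\ell(u,z)$, where $z=(x,\xi)$ and $\xi\sim\mathcal D_e(u)$ describes the environment. In epoch $t\ge0$:

1. The decision-maker deploys an action $\tilde u_t$.
2. The agents move from $x_{t-1}$ to $x_t$.
3. A fresh sample $\xi_t\sim\mathcal D_e(\tilde u_t)$ is drawn, and the decision-maker updates $u_t$ to $u_{t+1}$.

### 2.2. Staged Algorithmic Agents

**Definition 2.2.** The agents are *staged*, with rates $\beta_k\in(0,1]$ and noise level $D\ge0$, if each step $x\mapsto x^+$ of stage $k$ at a deployed action $u$ satisfies

$$\mathbb E\|x^+-x^*(u)\|^2\le(1-\beta_k)\,\mathbb E\|x-x^*(u)\|^2+\beta_k2^{-k}D. \tag{1}$$

Here expectations are conditional on the start of the epoch. Averaging shows that (1) also holds unconditionally when $u$ and the starting point are random.

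We assume staged agents throughout. Both models in [F] qualify:

- **Contracting algorithms.** A $\rho$-contracting step takes mean squared error $s$ to at most $\rho^2(s+c^2\sigma_{\rm a}^2)$. In the stage-wise version of [F, Appendix G.1], stage $k$ replaces $\rho^2$ by $2^{-k}\rho^2$. Take $\beta_k=1-2^{-k}\rho^2$ and $D=\rho^2c^2\sigma_{\rm a}^2/(1-\rho^2)$.
- **Stochastic gradient play.** Suppose $\omega_u$ is $L_{\rm a}$-Lipschitz, its unbiased estimates have variance at most $\sigma_{\rm a}^2$, and the steps are $\gamma_k=2^{-k}\mu/(2L_{\rm a}^2)$. Take $\beta_k=\mu\gamma_k/(1+\mu\gamma_k)$ and $D=\sigma_{\rm a}^2/L_{\rm a}^2$ (Appendix B).

Given a constant $\bar R>0$ and a tolerance $\epsilon_t>0$, epoch $t$ runs stages $0,\dots,K$, where $K\ge0$ is the least integer with $2^{1-K}D\le\epsilon_t$. The stage lengths are

$$T_0=\max\Big\{1,\Big\lceil\frac1{\beta_0}\log\frac{2\bar R}{\epsilon_t}\Big\rceil\Big\},\qquad T_k=\Big\lceil\frac{\log4}{\beta_k}\Big\rceil\quad(k\ge1). \tag{2}$$

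This is the schedule of [F]. In both models $\beta_k\ge2^{-k}\beta_0$, so an epoch has $\mathcal O\big(\beta_0^{-1}(1+\log^+(\bar R/\epsilon_t)+D/\epsilon_t)\big)$ steps.

### 2.3. Challenges in Shortening the Analysis

Schedule (2) reaches its tolerance provided the agents start within mean squared distance $\bar R$ of the new equilibrium. That distance depends on the decision-maker's error, which depends on the agents' earlier accuracy.

Challenge 1: *Can this loop be closed by looking at a single epoch?*

It can, by propagating the two bounds together. The derivative-free method raises a second issue, since it follows a smoothed loss over a shrunken set.

Challenge 2: *Can one avoid locating the solution of that perturbed problem?*

A translation of the iterates lets us compare them directly with the true optimum.

## 3. Bounding the Agents' Error

Everything we need about the agents is in the following statement, proved in Appendix B.

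**Proposition 3.1** (One epoch). *Suppose $\mathbb E\|x_{t-1}-x^*(\tilde u_t)\|^2\le\bar R$. Then:*

*(a) $\mathbb E\|x_t-x^*(\tilde u_t)\|^2\le\epsilon_t$.*

*(b) $\mathbb E\|x_t-x^*(\tilde u_{t+1})\|^2\le\bar R$, provided $L_{\rm eq}\|\tilde u_{t+1}-\tilde u_t\|_{\rm rms}\le\Delta$ and*

$$\bar R\ge\min\big\{(\sqrt{\epsilon_t}+\Delta)^2,\ 2D+4\Delta^2/\beta_0^2\big\}. \tag{3}$$

With the first term in (3), part (b) is just the triangle inequality, and this suffices for all the rates below. The second term is included only to cover the exact value of $\bar R$ chosen in [F].

## 4. Controlling the Decision-Maker's Error

### 4.1. Naïve Decision-Maker

**Equilibrium Baseline.** An action $u^{\rm ps}$ is *performatively stable* if it minimizes $u\mapsto\mathbb E_{\xi\sim\mathcal D_e(u^{\rm ps})}\ell(u,(x^*(u^{\rm ps}),\xi))$ over $\mathcal U$.

**Repeated Gradient Method.** The decision-maker starts at $u_0\in\mathcal U$, deploys $\tilde u_t=u_t$, and sets

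$$u_{t+1}=\operatorname{proj}_{\mathcal U}(u_t-\eta_tg_t),\qquad g_t=\nabla_u\ell(u_t,(x_t,\xi_t)).$$

Let $\mathbb E_t$ denote expectation given the history through $x_t$.

**Assumption 4.1.** (a) The loss is $\alpha$-strongly convex in $u$, and $\nabla_u\ell$ is $L_u$-Lipschitz in $u$ and $L_z$-Lipschitz in $z$. (b) $W_1(\mathcal D_e(u),\mathcal D_e(w))\le L_{\rm en}\|u-w\|$. (c) $\mathbb E\|g_t-\mathbb E_tg_t\|^2\le\sigma^2$ for some $\sigma>0$.

Set $\bar\alpha=\alpha-L_z(L_{\rm eq}+L_{\rm en})$ and $\Lambda=L_u+L_z(L_{\rm eq}+L_{\rm en})$.

**Theorem 4.2.** *Under Assumptions 2.1 and 4.1, if $\bar\alpha>0$, then $u^{\rm ps}$ exists and is unique. Let $B\ge\|u_0-u^{\rm ps}\|^2$ and $R\ge\|x_{-1}-x^*(u_0)\|^2$, and choose*

$$0<\eta_t\le\eta\le\bar\alpha/\Lambda^2,\qquad L_z^2\epsilon_t\le\bar\alpha\eta_t\sigma^2/2.$$

*Put $M=\max\{B,4\eta\sigma^2/\bar\alpha\}$, and let $\bar R\ge R$ satisfy (3) for all $t$ with $\Delta=2L_{\rm eq}\sqrt M$. Then, for all $t$, we have $\mathbb E\|x_t-x^*(u_t)\|^2\le\epsilon_t$ and*

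$$\mathbb E\|u_{t+1}-u^{\rm ps}\|^2\le\Big(1-\frac{\bar\alpha\eta_t}2\Big)\mathbb E\|u_t-u^{\rm ps}\|^2+2\eta_t^2\sigma^2. \tag{4}$$

*In particular, if $\eta_t\equiv\eta$, then*

$$\mathbb E\|u_t-u^{\rm ps}\|^2\le\Big(1-\frac{\bar\alpha\eta}2\Big)^t\|u_0-u^{\rm ps}\|^2+\frac{4\eta\sigma^2}{\bar\alpha}. \tag{5}$$

The proof is in Appendix C. Estimate (5) is the conclusion of [F, Theorem I.5]. That theorem has $L_{\rm en}=0$ and a joint Lipschitz constant $L_\ell\ge L_u,L_z$. With $\tilde L^2=L_\ell^2(1+L_{\rm eq}^2)$, its parameters are

$$\eta\le\frac{\bar\alpha}{4\tilde L^2},\qquad\epsilon_t=\eta^2\sigma^2,\qquad\bar R=R+\frac{2c^2\sigma_{\rm a}^2}{\beta_0}+\frac{24L_{\rm eq}^2}{\beta_0^2}\Big(B+\frac{\sigma^2}{\tilde L^2}\Big).$$

These satisfy our hypotheses, because

$$\Lambda^2\le2\tilde L^2,\qquad L_z^2\eta\le\bar\alpha/4,\qquad D\le c^2\sigma_{\rm a}^2/\beta_0,\qquad M\le B+\sigma^2/\tilde L^2.$$

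The step-sizes in the informal [F, Theorem 4.4] are also allowed, since $\Lambda^2\le2(L_u^2+L_z^2L_{\rm eq}^2)$.

**Corollary 4.3.** *In Theorem 4.2, successively halving the step-size from $\eta$ gives $\mathbb E\|u_T-u^{\rm ps}\|^2\le\varepsilon$ and $\mathbb E\|x_T-x^*(u^{\rm ps})\|^2\le2(\epsilon_T+L_{\rm eq}^2\varepsilon)$ after*

$$T=\mathcal O\Big(\frac{1+\log^+(B/\varepsilon)}{\bar\alpha\eta}+\frac{\sigma^2}{\bar\alpha^2\varepsilon}\Big)\quad\text{epochs.}$$

### 4.2. Strategic Decision-Maker

**Equilibrium Baseline.** The Stackelberg action $u^*$ minimizes $\mathcal L(u)=\mathbb E_{\xi\sim\mathcal D_e(u)}\ell(u,(x^*(u),\xi))$ over $\mathcal U$.

**Derivative-Free Method.** Fix $\delta\in(0,1)$ and $u_0\in(1-\delta)\mathcal U$. The decision-maker draws a fresh uniform unit vector $v_t$, deploys $\tilde u_t=u_t+\delta v_t$, and sets

$$u_{t+1}=\operatorname{proj}_{(1-\delta)\mathcal U}(u_t-\eta_tg_t),\qquad g_t=\frac d\delta\,\ell(\tilde u_t,(x_t,\xi_t))\,v_t.$$

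The model must be defined wherever it is queried. Let $\mathcal V$ be a compact convex set containing $\mathcal U$ and $(1-\delta)\mathcal U+\delta\mathbb B$. If $\mathbb B\subseteq\mathcal U$, one can take $\mathcal V=\mathcal U$.

**Assumption 4.4.** For actions in $\mathcal V$: (a) Assumption 2.1 holds. (b) $|\ell|\le\ell_*$, and $\ell$ is $L_x$-Lipschitz in $x$. (c) $\mathcal L$ is $\bar\alpha$-strongly convex for some $\bar\alpha>0$, and $\nabla\mathcal L$ is $L$-Lipschitz.

**Theorem 4.5.** *Under Assumption 4.4, choose*

$$\eta_t=\frac4{\bar\alpha(t+1)},\qquad L_x^2\epsilon_t\le\frac{d\ell_*^2}{t+1}.$$

*Let $\bar R\ge\mathbb E\|x_{-1}-x^*(\tilde u_0)\|^2$ satisfy (3) for all $t$ with $\Delta=L_{\rm eq}\operatorname{diam}\mathcal V$. Then, for all $t\ge0$,*

$$\mathbb E\|u_t-u^*\|^2\le\frac{16d^2\ell_*^2}{\bar\alpha^2\delta^2(t+1)}+2\delta^2\Gamma^2,\qquad\Gamma=\Big(1+\frac L{\bar\alpha}\Big)\|u^*\|+\frac L{\bar\alpha}.$$

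The proof is in Appendix D.1. It needs neither a Lipschitz Hessian nor strong convexity of $\ell$ itself. Making each term at most $\varepsilon/2$ recovers the epoch count of [F, Corollary 4.10].

**Corollary 4.6.** *If $\bar\Gamma\ge\Gamma$ and $\delta=\sqrt\varepsilon/(2\bar\Gamma)<1$, then $\mathbb E\|u_t-u^*\|^2\le\varepsilon$ once $t+1\ge128d^2\ell_*^2\bar\Gamma^2/(\bar\alpha\varepsilon)^2$.*

*Remark 4.7* (Corrections). Theorem 4.5 amends [F, Theorems 4.9 and J.6] in four ways. Appendix D.2 shows that none can simply be omitted.

1. The factor $\Gamma$ is squared. The missing square in [F] is evidently a misprint.
2. We assume Lipschitz continuity of $\ell$ in $x$. The listed hypotheses in [F] impose no continuity in $x$ on the loss value.
3. $L$ is a Lipschitz constant of $\nabla\mathcal L$. This is how [F] uses $L$, but the value $L_u+L_zL_{\rm eq}$ assigned there need not be one.
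4. The tolerance has order $1/(t+1)$, rather than $1/(\delta(t+1))$. The estimator amplifies the agents' error by $1/\delta$, a factor absent from [F, Lemma J.5].

## 5. Discussion

Both proofs use the agents only through Proposition 3.1, so they apply to any learning rule with its two properties. For stochastic gradient play, the looser tolerance in Theorem 4.2 reduces the epoch length from order $\eta^{-2}$ to order $\eta^{-1}$. The corrected tolerance in Theorem 4.5 lengthens epochs by a factor of order $1/\delta$. We have not treated the high-probability results of [F], or its tracking bounds for arbitrary action sequences.

## Organization of Appendix

- Appendix A: **Related Work.** Sources of the ideas and comparison of proofs.
- Appendix B: **Contracting Updates.** The contraction lemma and Proposition 3.1.
- Appendix C: **Naïve Decision-Maker.** Theorem 4.2 and its corollary.
- Appendix D: **Strategic Decision-Maker.** Theorem 4.5 and the counterexamples.

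Appendices B and C contain the whole proof of the main theorem.

## A. Extended Related Work

**The Original Proofs.** The only earlier proofs of these results that we know are those of [F]. The table shows what replaces each part.

| In [F] | Here |
|---|---|
| Three-point inequality, two tuned Young parameters, and cancellation of $\Vert u_{t+1}-u_t\Vert^2$ (Theorem I.5) | One contraction estimate, (6) |
| Separate existence proof through the retraining map (Theorem I.3) | The same contraction |
| Separate analysis of gradient play (Lemma G.4) | The same contraction |
| Tracking bound over the whole trajectory, then a construction of $\bar R$ (Proposition H.2, Theorem I.5) | Proposition 3.1(b) |
| Regularity of the smoothed loss and two auxiliary minimizers (Lemmas J.1–J.3) | The substitution $y_t=u_t+\delta u^*$ |

**Contractions and Performative Prediction.** Lemma B.1 is classical (Facchinei & Pang, 2003), as is its stochastic use (Jiang & Xu, 2008). Separating the change in the action from the change in the data, as in Step 1 of Appendix C, goes back to Perdomo et al. (2020) and Mendler-Dünner et al. (2020). Drusvyatskiy & Xiao (2020) and Narang et al. (2022) treat the change in the data as a bias.

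The closest argument to ours is that of Wood et al. (2021), who also perturb a contraction. They have no learning agents, and they bound the sampling noise by the triangle inequality, so their error floor does not vanish with $\eta$. We remove the projection first, which keeps the noise orthogonal to the rest of the error.

**Epochs and Warm Starts.** Ray et al. (2022) use epochs in geometrically mixing environments, and already allow squared bias of order $\eta$. The halving schedule is standard (Drusvyatskiy & Xiao, 2020, Lemma B.2). Warm starts are controlled by the triangle inequality in sequential optimization (Wilson et al., 2019), and by related recursions in bilevel optimization (Arbel & Mairal, 2021). The second term in (3) is a one-epoch counterpart of the tracking bounds of Cutler et al. (2021) and [F].

**Derivative-Free Methods.** The estimator is that of Flaxman et al. (2005). The closest analyses, by Drusvyatskiy et al. (2021) and Ray et al. (2022), pass through the solution of a perturbed problem. The former uses $(1-\delta)u^*$ inside a perturbation lemma, and notes that a single player needs no Hessian condition. We take that point as the reference for the whole iteration, which removes the lemma. The $1/\delta$ amplification of follower error appears in Maheshwari et al. (2023). Example 4 below is in the spirit of lower bounds for adversarially perturbed function values, such as those of Loginov et al. (2026).

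## B. Contracting Updates

**Lemma B.1.** *Let $F$ be $a$-strongly monotone and $\Lambda$-Lipschitz on a nonempty closed convex set $C$, and let $0<\eta\le a/\Lambda^2$. Then $I-\eta F$ is Lipschitz with constant $\sqrt{1-a\eta}\le1-a\eta/2$. Exactly one $w\in C$ satisfies $\langle F(w),u-w\rangle\ge0$ for all $u\in C$, and $w=\operatorname{proj}_C(w-\eta F(w))$.*

*Proof.* Expanding the square gives

$$\|u-u'-\eta(F(u)-F(u'))\|^2\le(1-2a\eta+\eta^2\Lambda^2)\|u-u'\|^2\le(1-a\eta)\|u-u'\|^2.$$

Projection is nonexpansive, so $\operatorname{proj}_C\circ(I-\eta F)$ has a unique fixed point by Banach's theorem. By the optimality condition for projection, the fixed-point equation is equivalent to the stated inequality. ∎

Applied to $F=\omega_u$, the lemma shows that a step of stochastic gradient play takes mean squared error $s$ to at most $(1-\mu\gamma_k)s+\gamma_k^2\sigma_{\rm a}^2$. Since $\mu\gamma_k/2\le\beta_k\le\mu\gamma_k$ and $2^{-k}D=2\gamma_k\sigma_{\rm a}^2/\mu$, this verifies (1) for the second model of Section 2.2.

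*Proof of Proposition 3.1.* Let $s$ be the agents' current mean squared distance to $x^*(\tilde u_t)$. By (1), stage $k$ takes $s$ to at most $e^{-\beta_kT_k}s+2^{-k}D$.

(a) Put $D'=\max\{D,\epsilon_t/2\}$. Stage $0$ ends with $s\le\epsilon_t/2+D\le2D'$. If stage $k\ge1$ starts with $s\le2^{2-k}D'$, it ends with error at most $s/4+2^{-k}D\le2^{1-k}D'$. The epoch therefore ends with $s\le2^{1-K}D'\le\epsilon_t$.

(b) By the triangle inequality for $\|\cdot\|_{\rm rms}$, it suffices that the epoch ends with $\sqrt s+\Delta\le\sqrt{\bar R}$. If $\bar R\ge(\sqrt{\epsilon_t}+\Delta)^2$, this follows from (a).

Otherwise $\bar R\ge2D+4\Delta^2/\beta_0^2$. The first step gives $s\le S:=(1-\beta_0)\bar R+\beta_0D$, and later steps preserve this bound because $S\ge D$. Moreover,

$$\bar R-S=\beta_0(\bar R-D)\ge\beta_0\bar R/2+2\Delta^2/\beta_0\ge2\Delta\sqrt{\bar R}.$$

Since $\Delta\le\sqrt{\bar R}$, it follows that $\sqrt S\le\sqrt{\bar R}-\Delta$. ∎

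## C. Naïve Decision-Maker

*Proof of Theorem 4.2.*

**Step 1: the ideal update contracts.** Define

$$H_w(u)=\mathbb E_{\xi\sim\mathcal D_e(w)}\nabla_u\ell(u,(x^*(w),\xi)),\qquad F(u)=H_u(u).$$

Each $H_w$ is $\alpha$-strongly monotone and $L_u$-Lipschitz. Coupling $\mathcal D_e(u)$ with $\mathcal D_e(w)$ gives $\|H_u(u)-H_w(u)\|\le L_z(L_{\rm eq}+L_{\rm en})\|u-w\|$. Hence $F$ is $\bar\alpha$-strongly monotone and $\Lambda$-Lipschitz.

By convexity, $w$ is performatively stable exactly when $\langle F(w),u-w\rangle\ge0$ for all $u\in\mathcal U$. Lemma B.1 therefore gives a unique $u^{\rm ps}$, and $u^{\rm ps}=\operatorname{proj}_{\mathcal U}(u^{\rm ps}-\eta_tF(u^{\rm ps}))$.

**Step 2: induction over epochs.** Write $a_t=\|u_t-u^{\rm ps}\|_{\rm rms}$. We show that

$$a_t^2\le M\qquad\text{and}\qquad\mathbb E\|x_{t-1}-x^*(u_t)\|^2\le\bar R.$$

Both hold at $t=0$. Assume them at $t$, so that $\mathbb E\|x_t-x^*(u_t)\|^2\le\epsilon_t$ by Proposition 3.1(a).

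Decompose $g_t=F(u_t)+b_t+\zeta_t$, where $\zeta_t=g_t-\mathbb E_tg_t$ is the noise. The bias satisfies $\|b_t\|\le L_z\|x_t-x^*(u_t)\|$. Nonexpansiveness of projection gives

$$\|u_{t+1}-u^{\rm ps}\|\le\big\|(I-\eta_tF)(u_t)-(I-\eta_tF)(u^{\rm ps})-\eta_tb_t-\eta_t\zeta_t\big\|.$$

Given the history through $x_t$, the noise has mean zero and the other terms are fixed. With $\theta=1-\bar\alpha\eta_t/2$, Lemma B.1 and the triangle inequality yield

$$a_{t+1}^2\le\big(\theta a_t+\eta_tL_z\sqrt{\epsilon_t}\big)^2+\eta_t^2\sigma^2\le\theta a_t^2+\frac{\eta_t^2L_z^2\epsilon_t}{1-\theta}+\eta_t^2\sigma^2\le\theta a_t^2+2\eta_t^2\sigma^2. \tag{6}$$

The second inequality is convexity of the square, and the third is the choice of $\epsilon_t$. This is (4).

Since $2\eta_t^2\sigma^2\le(1-\theta)M$, we get $a_{t+1}^2\le M$. Then $L_{\rm eq}\|u_{t+1}-u_t\|_{\rm rms}\le L_{\rm eq}(a_{t+1}+a_t)\le\Delta$, and Proposition 3.1(b) completes the induction. Iterating (4) gives (5). ∎

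*Proof of Corollary 4.3.* At step-size $2^{-k}\eta$, recursion (4) has the form (1), with rate $2^{-k}\bar\alpha\eta/2$ and noise level $4\eta\sigma^2/\bar\alpha$. Let the decision-maker follow schedule (2) with these values and with $(B,\varepsilon)$ in place of $(\bar R,\epsilon_t)$. The proof of Proposition 3.1(a) gives the accuracy, and summing the stage lengths gives $T$. The bound on $x_T$ follows from the triangle inequality. ∎

## D. Strategic Decision-Maker

### D.1. Proof of Theorem 4.5

All deployed actions lie in $\mathcal V$. Proposition 3.1 and induction therefore give $\mathbb E\|x_t-x^*(\tilde u_t)\|^2\le\epsilon_t$ for every $t$.

**Step 1: translate.** The point $y_t=u_t+\delta u^*$ lies in $\mathcal U$ by convexity. Put

$$a_t=\|y_t-u^*\|_{\rm rms},\qquad N=t+1,\qquad q=\frac{d\ell_*}{\bar\alpha\delta},\qquad r=\frac{\delta L(1+\|u^*\|)}{\bar\alpha}.$$

We have $y_t-u^*=u_t-(1-\delta)u^*$, and the projection fixes $(1-\delta)u^*$. Since $\|g_t\|\le\bar\alpha q$, nonexpansiveness gives

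$$a_{t+1}^2\le a_t^2-\frac8{\bar\alpha N}\,\mathbb E\langle g_t,y_t-u^*\rangle+\frac{16q^2}{N^2}. \tag{7}$$

**Step 2: compare $g_t$ with $\nabla\mathcal L(y_t)$.** Strong convexity and optimality of $u^*$ give $\langle\nabla\mathcal L(y_t),y_t-u^*\rangle\ge\bar\alpha\|y_t-u^*\|^2$.

Let $\bar g_t$ be $g_t$ with $x^*(\tilde u_t)$ in place of $x_t$. By the divergence theorem, for $p$ uniform in $\mathbb B$,

$$\mathbb E[\bar g_t\mid u_t]=\frac d\delta\,\mathbb E_v[\mathcal L(u_t+\delta v)v]=\mathbb E_p\nabla\mathcal L(u_t+\delta p).$$

This is within $L\delta(1+\|u^*\|)=\bar\alpha r$ of $\nabla\mathcal L(y_t)$. Also $\mathbb E\langle v_t,y_t-u^*\rangle^2=a_t^2/d$, so Cauchy–Schwarz gives

$$\big|\mathbb E\langle g_t-\bar g_t,y_t-u^*\rangle\big|\le\frac d\delta L_x\sqrt{\epsilon_t}\,\frac{a_t}{\sqrt d}\le\frac{\bar\alpha qa_t}{\sqrt N}.$$

Together, these bounds give

$$\mathbb E\langle g_t,y_t-u^*\rangle\ge\bar\alpha\Big(a_t^2-ra_t-\frac{qa_t}{\sqrt N}\Big)\ge\bar\alpha\Big(\frac{a_t^2}2-r^2-\frac{q^2}N\Big).$$

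Substituting into (7) yields

$$a_{t+1}^2-2r^2\le\Big(1-\frac4N\Big)(a_t^2-2r^2)+\frac{24q^2}{N^2}. \tag{8}$$

**Step 3: solve the recursion.** We claim that $a_t^2\le2r^2+8q^2/N$. Strong convexity gives $\frac{\bar\alpha}2a_t^2\le\mathbb E\mathcal L(y_t)-\mathcal L(u^*)\le2\ell_*$. Since $L\ge\bar\alpha$,

$$a_t^2\le4\ell_*/\bar\alpha\le4rq\le2r^2+2q^2,$$

which proves the claim for $N\le4$. If it holds at some $N\ge4$, the right side of (8) is at most $8q^2(N-1)/N^2\le8q^2/(N+1)$. The claim follows by induction.

Finally, put $h^2=8q^2/N$ and $s=\delta\|u^*\|$, so that $r+s=\delta\Gamma$. Then

$$\mathbb E\|u_t-u^*\|^2\le(a_t+s)^2\le2r^2+h^2+2s(\sqrt2\,r+h)+s^2\le2h^2+2(r+s)^2.\qquad∎$$

### D.2. Why the Corrections Are Needed

The examples are numbered as in Remark 4.7. Each has $d=1$, one agent, no environmental noise, $u_0=0$ and small $\delta$. Each satisfies Assumptions 2.1, 4.1 and 4.8 of [F].

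**Example 1: the square.** Let $\mathcal U=[-10,10]$ and $\ell=(u-10)^2/2$, so that $\bar\alpha=L=1$ and $\Gamma=21$. Every iterate has $|u_t-u^*|^2\ge100\delta^2$. The unsquared bound tends to $42\delta^2$ as $t\to\infty$.

For the other examples take $\mathcal U=[-1,1]$, $\mathcal X=[-2,2]$, $\rho^2=1/2$ and $c=\sigma_{\rm a}=1$, so that $D=1$. Any rule that lands within $\theta_k=2^{-(k+1)/2}$ of $x^*(u)$ is then a valid stage-$k$ step.

**Example 2: continuity in $x$.** Give the agent cost $x^2/2$. Let $\ell=u^2/2+\varphi(x)$, where $\varphi(x)=\sin(1/x)$ and $\varphi(0)=0$. Then $u^*=0$. At any tolerance, the agent can choose $x$ close enough to $0$ with $\varphi(x)=-u/2$. The iterates are then those for the loss $(u^2-u)/2$. By Theorem 4.5, $\limsup_t\mathbb E|u_t-1/2|^2\le8\delta^2$, so they stay far from $u^*$.

In the last two examples the agent has cost $(x-u)^2/2$, so $x^*(u)=u$, and $\ell_*\le4$. When $\delta\le1/4$ and $\eta_t\ell_*/\delta\le1/4$, the projection acts only if $|u_t|>1/2$. It then moves the point by at most $\eta_t\ell_*/\delta$. Chebyshev's inequality gives

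$$\mathbb Eu_{t+1}-\mathbb Eu_t=-\eta_t\big(\mathbb Eg_t+\mathcal O(\mathbb Eu_t^2/\delta)\big). \tag{9}$$

**Example 3: the constant $L$.** Let $\ell=\delta^4u^2/2+x^2/2+x^3/12$, and let the agent respond exactly. Then $u^*=0$, we may take $\bar\alpha=1/2$, and $L_u+L_zL_{\rm eq}=\delta^4$. Using this value for $L$ would give $\mathbb Eu_t^2=\mathcal O(\delta^6)$ for all large $t$, and hence

$$\mathbb Eg_t=(1+\delta^4)\mathbb Eu_t+\mathbb Eu_t^2/4+\delta^2/12=\delta^2/12+\mathcal O(\delta^3).$$

Since $\sum_t\eta_t=\infty$, (9) would force $\mathbb Eu_t\to-\infty$, which is impossible.

**Example 4: the tolerance.** Let $\ell=u^2/2+x-u$. Assumption 4.4 holds with $u^*=0$ and $\bar\alpha=L=L_x=1$. In stage $k$, let the agent play

$$x=u-\theta_k\sin(u/\sqrt{\theta_k}).$$

Take $\epsilon_t=C_\delta/(t+1)$, where $C_\delta\to\infty$ as $\delta\to0$. The choice in [F] is $C_\delta=1/\delta$.

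Put $T=\lceil\delta^{-4}\rceil$. The claimed bound would give $\mathbb Eu_t^2=\mathcal O(\delta^2)$ for $T\le t\le2T$. Let $\lambda_t=\sqrt{\theta_K}$, where $K$ is the last stage of epoch $t$. Minimality of $K$ gives $\lambda_t^4\ge\min\{1/2,\epsilon_t/8\}$, so $\lambda_t/\delta\to\infty$ uniformly over this range. Using $\cos y\ge1-y^2/2$, we obtain

$$\mathbb Eg_t=\mathbb Eu_t-\frac{\lambda_t^2}\delta\sin\Big(\frac\delta{\lambda_t}\Big)\,\mathbb E\cos\Big(\frac{u_t}{\lambda_t}\Big)=-(1+o(1))\lambda_t.$$

Since $\sum_{t=T}^{2T-1}\eta_t\ge2$, summing (9) shows that $(\mathbb Eu_{2T}-\mathbb Eu_T)/\delta\to\infty$. This contradicts $|\mathbb Eu_t|=\mathcal O(\delta)$. Thus the tolerance in Theorem 4.5 cannot be relaxed by any factor that diverges as $\delta\to0$, whatever the value of $\bar R$.
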